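# ROBUST SYNCHRONIZATION TO SAMPLED POLICIES WITHOUT MATCHING CONDITIONS: A SMALL REALITY GAP GENERICALLY COSTS δ OR √δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a leader-follower network of heterogeneous nonlinear agents can reproduce a policy trained on a reference model when no matching condition holds. The policy is arbitrary, provided that it holds each action for a fixed period and keeps the model in a compact operating region. Each agent differs from the model by an unknown term of small size δ in any direction, starts suitably close to the reference, and may vary its input within a period. Followers observe the states and actions of their in-neighbors, exactly and without delay, over switching directed graphs rooted at the leader. We prove a dichotomy for almost every polynomial perturbation of any smooth underactuated control-affine model. If the linearization is stabilizable at every equilibrium in the operating region, the optimal worst-case error in state and input is of order δ. Otherwise it is of order √δ. The constants depend on the model, the region and the period, but not on the policy, the horizon or the network. The cart-pole belongs to the first class. For policies that act in continuous time, the result fails on an open set of models.

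## I. Introduction

A policy obtained by reinforcement learning (RL) is usually trained on a simulator and then run on a machine with different dynamics. One way to cross this *reality gap* is to keep the simulator running as a reference model and let an inner loop make the machine follow it. Guha and Annaswamy [2] and Annaswamy et al. [3] develop this idea with adaptive control. Arevalo-Castiblanco, Mojica-Nava and Uribe [1] carry it to acyclic networks of saturated agents, where only the leader sees the reference and the followers see the states and actions of their neighbors. They leave cyclic and time-varying graphs for future work.

These designs rest on *matching conditions*: the input must be able to cancel the difference between an agent and the model. Matching holds for a pendulum with a motor at its joint. It already fails for a cart-pole whose pole is slightly too long.

Known methods for unmatched errors require other structure. Contraction methods assume a control contraction metric [4], [5], [6]. The imitation guarantees in [7] assume stabilizing controllers along the demonstrated trajectories. Transverse functions give practical tracking for driftless systems [8], where continuous feedback faces obstructions to asymptotic tracking [9]. These results do not say what happens for a typical model. For instance, a contraction metric forces a stabilizable linearization at every equilibrium, and this fails on an open set of models (Example 1). The analogous question without inputs is shadowing, which also fails on an open set [10].

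*This paper shows that, for almost every underactuated model, every bounded sampled policy can be followed across every sufficiently small gap, and that the optimal order of the error is decided at the equilibria alone.* The contributions are as follows.

- For a class of models that we call regular, we give a distributed law with error $O(\delta)$ or $O(\sqrt\delta)$ from suitable initial states near the reference. It needs no preview of future policy actions, and its constants are the same for all rooted switching networks (Theorem 1).
- We prove that no deterministic causal controller improves these orders (Theorem 2).
- We prove that almost every underactuated model is regular. This also holds within the class of second-order, or any higher-order, equations of motion (Theorem 3).
- Under further hypotheses, we add saturation and large matched uncertainty, and obtain convergence at the sampling instants by learning (Propositions 2 and 3).
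- We verify regularity for the cart-pole, and show that the sampling assumption cannot be dropped (Propositions 4 and 5).

Several ingredients are classical. Steering within a period is the idea of multirate control [11], and Chung and Kia [12] steer known linear followers to the previous sample of a leader. Controllability along generic inputs is due to Sontag [13] and Coron [14], and singular trajectories of generic systems are studied in [15]. Uncontrollable equilibria are classified in [16], and Lemma 2 is a form of Kelley's second variation [17]. We combine these with three observations. Holding the action generically confines the loss of controllability to finitely many equilibria. An offset of order δ keeps an unstable uncontrollable mode on the side from which it can be pushed back. Finally, a neighbor's state and action reveal the point at which it aims, so errors need not accumulate along the graph.

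Section II states the problem. Section III constructs the law for the leader, and Section IV proves the main results. Section V treats saturation and adaptation, Section VI analyzes examples, and Section VII concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|\cdot\|$ for the supremum norm of a function of time. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Problem Formulation

All agents know the reference model

$$\dot x_m=f(x_m,u_m),\qquad f(x,u)=f_0(x)+G(x)u, \tag{1}$$

where $x_m\in\mathbb R^n$, $u_m\in\mathbb R^p$, and $f_0,G$ are $C^\infty$. Fix a period $h>0$ and compact sets $K\subset\mathbb R^n$, $U\subset\mathbb R^p$. Put $t_k=kh$.

**Assumption 1.** The reference satisfies $u_m(t)=a_k\in U$ on $[t_k,t_{k+1})$, and $x_m(t)\in K$ for all $t\ge0$.

The policy that produces $a_k$ may be discontinuous, random or history dependent. The $N$ agents obey

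$$\dot x_i=f(x_i,u_i)+d_i(t). \tag{2}$$

**Assumption 2.** Each gap $d_i$ is unknown and measurable, with $|d_i(t)|\le\delta$.

The gap may come from different parameters, unmodeled dynamics or disturbances. It need not lie in the range of $G$.

The *action* of an agent is its input on $[t_k,t_{k+1})$, which it selects at time $t_k$ from a finite-dimensional space. At $t_k$ the leader, agent 1, sees $(x_m(t_k),a_k)$. A follower sees the state of each in-neighbor in a directed graph $\mathcal G_k$, and sees that neighbor's action once it has been selected. As in [1], these exchanges are exact and instantaneous.

**Assumption 3.** Every $\mathcal G_k$ contains a spanning tree rooted at agent 1.

Cycles and arbitrary changes between periods are allowed. The synchronization error is

$$\mathcal E_i(t)=|x_i(t)-x_m(t)|+|u_i(t)-u_m(t)|.$$

We include the input because it enters the RL cost and determines the actuator reserve that is needed.

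Let $\mathcal D$ be the compact set of pairs $(x,a)\in K\times U$ for which the solution of (1) from $x$ with constant input $a$ stays in $K$ on $[0,h]$. Let $\Phi(x,a,v)$ be the state of (1) at time $h$, starting from $x$ with input $a+v(t)$. This map is smooth, with bounded first and second derivatives, on a uniform neighborhood of $\mathcal D\times\{0\}$ in $\mathbb R^n\times\mathbb R^p\times L^\infty$. We take corrections $v$ in $\mathcal V_0=C_c^\infty((0,h);\mathbb R^p)$.

A pair $(x,a)\in\mathcal D$ is *singular* if $\partial_v\Phi(x,a,0)$ does not map $\mathcal V_0$ onto $\mathbb R^n$. By duality, this means that along the constant-input solution some nonzero $\ell(\cdot)$ satisfies

$$\dot\ell^\top=-\ell^\top\partial_xf(x(t),a),\qquad \ell(t)^\top G(x(t))=0\quad\text{on }[0,h]. \tag{3}$$

At an equilibrium, $f(\bar x,\bar a)=0$, write $A=\partial_xf(\bar x,\bar a)$ and $B=G(\bar x)$. There the range of $\partial_v\Phi$ is the controllable subspace of $(A,B)$.

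**Definition 1.** The model is *regular* if its singular pairs are finitely many equilibria with distinct states, each of one of two types.

- **(S)** The pair $(A,B)$ is stabilizable.
- **(U)** The controllable subspace is a hyperplane $\ell^\perp$ with $|\ell|=1$, we have $\ell^\top A=\lambda\ell^\top$ with $\lambda>0$, and some column $g$ of $G$ satisfies, at the equilibrium,

$$\kappa:=\ell^\top\big(\partial_x^2f(g,g)+\lambda\,Dg\,g-2\,Dg\,Ag\big)\ne0. \tag{4}$$

We choose the sign of $\ell$ so that $\kappa>0$. For a regular model, set $\alpha=1$ if every equilibrium in $K\times U$ has a stabilizable linearization, and $\alpha=1/2$ otherwise.

**Example 1.** Consider $\dot y=z+u$, $\dot z=z+y^2$, with $K\times U$ a neighborhood of the origin. Condition (3) forces $y\equiv0$. A constant input then forces $z=a=0$. So the origin is the only singular pair, and it has type (U) with $\lambda=1$ and $\kappa=2$.

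Let the reference rest at the origin. An agent that starts there with gap $(0,\delta)$ escapes under every input. An agent that stays near $z=-M\delta$, with $M$ a large constant, instead drifts downward for every admissible gap. It can cancel this drift by moving $y$ with amplitude of order $\sqrt\delta$.

The non-stabilizable equilibrium cannot be perturbed away. The equilibria form a curve parametrized by $y$, along which $\det[B,AB]=2y$ changes sign. The curve, the sign change and the uncontrollable eigenvalue near 1 persist under $C^1$-small perturbations.

The next section turns this mechanism into a control law.

## III. Policy Transfer for the Leader Agent

We first record how the end point of a period can be moved to first and to second order.

**Lemma 1.** *Let $\mathcal C\subset\mathcal D$ be compact. Let $P$ be an orthogonal projection such that $P\partial_v\Phi(x,a,0)$ maps $\mathcal V_0$ onto the range of $P$ at every point of $\mathcal C$. There are a finite-dimensional $\mathcal V\subset\mathcal V_0$ and $\varepsilon_1,C>0$ with the following property. If $(\xi,a)$ is within $\varepsilon_1$ of $\mathcal C$ and $|y-\Phi(\xi,a,0)|\le\varepsilon_1$, then $P\Phi(\xi,a,v)=Py$ has a solution $v\in\mathcal V$ with*

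$$\|v\|\le C|y-\Phi(\xi,a,0)|.$$

*For fixed $(\xi,a)$, the solution can be chosen continuous in $y$.*

*Proof.* At each point of $\mathcal C$, choose a subspace of $\mathcal V_0$ on which $P\partial_v\Phi$ is an isomorphism onto the range of $P$. The implicit function theorem solves $P\Phi(\xi,a,v)-P\Phi(\xi,a,0)=b$ locally by a smooth function $v(\xi,a,b)$ that vanishes at $b=0$. Take a finite cover of $\mathcal C$, and let $\mathcal V$ be the sum of the chosen subspaces. ∎

**Lemma 2.** *At an equilibrium of type (U) there is $v_0\in\mathcal V_0$ with $\partial_v\Phi\,v_0=0$ and $\ell^\top\partial_v^2\Phi(v_0,v_0)>0$.*

*Proof.* Let $\pi_A$ be the characteristic polynomial of $A$, and fix a nonzero scalar $b\in C_c^\infty(0,h)$. For large $\omega$ put

$$\phi=\pi_A(d/dt)\big[\omega^{-n}b(t)\cos\omega t\big]=b(t)\cos(\omega t+n\pi/2)+O(1/\omega).$$

Let $v_0$ equal $\dot\phi$ in the input channel of $g$, and zero in the others. The first two variations of the state start at zero and satisfy

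$$\dot\xi_1=A\xi_1+g\dot\phi,\qquad \dot\xi_2=A\xi_2+\partial_x^2f(\xi_1,\xi_1)+2\dot\phi\,Dg\,\xi_1 .$$

Repeated integration by parts in $\xi_1(h)=\int_0^he^{A(h-t)}g\dot\phi\,dt$ produces the factor $A\pi_A(A)=0$. Hence $\partial_v\Phi\,v_0=0$.

Write $\xi_1=g\phi+\zeta$. Then $\dot\zeta=A\zeta+Ag\phi$ and $\zeta(0)=0$, so $\|\zeta\|=O(1/\omega)$. With the weight $W(t)=e^{\lambda(h-t)}$, integration by parts gives

$$\int_0^h2W\dot\phi\,\phi\,dt=\lambda\int_0^hW\phi^2dt,\qquad \int_0^h2W\dot\phi\,\zeta\,dt=-2Ag\int_0^hW\phi^2dt+O(1/\omega).$$

Therefore

$$\ell^\top\xi_2(h)=\int_0^hW\ell^\top\big(\partial_x^2f(\xi_1,\xi_1)+2\dot\phi\,Dg\,\xi_1\big)dt=\kappa\int_0^hW\phi^2dt+O(1/\omega).$$

As $\omega\to\infty$, this tends to $\frac\kappa2\int_0^hWb^2dt>0$. ∎

Now let the model be regular, with singular equilibria $(\bar x_s,\bar a_s)$. Fix disjoint open balls $\mathcal B_s$ centered at the states $\bar x_s$. Let $Y_s$ be the orthogonal projection onto the controllable subspace $R_s$.

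For type (S), the map induced by $A$ on $\mathbb R^n/R_s$ is Hurwitz. Hence there are a matrix $H_s$ with kernel $R_s$ and a number $\gamma<1$ such that

$$|H_se^{Ah}e|\le\gamma|H_se|\quad\text{for all }e. \tag{5}$$

Define uniformly bounded sets of admissible offsets by

$$T(x)=\begin{cases}\{e:\ Y_se=0,\ |H_se|\le1\},&x\in\mathcal B_s\text{ of type (S)},\\ \{-\ell_s\},&x\in\mathcal B_s\text{ of type (U)},\\ \{0\},&\text{otherwise.}\end{cases}$$

Put $\chi(x)=-\ell_s$ on the balls of type (U), and $\chi(x)=0$ elsewhere. Then $\chi(x)\in T(x)$.

The law depends on a radius $\varepsilon$ and a finite-dimensional space $\mathcal V\subset\mathcal V_0$. Let $P(\xi,a)=Y_s$ if $(\xi,a)$ is within $\varepsilon$ of an equilibrium $s$ of type (S), and let $P(\xi,a)=I$ otherwise. An agent at state $\xi$ *aims at* $y$ by applying $a+v$, where

$$v\in\arg\min\big\{\|v\|:\ v\in\mathcal V,\ \ P(\xi,a)\,(\Phi(\xi,a,v)-y)=0\big\}. \tag{6}$$

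Ties are broken by any fixed rule. In period $k$, the leader uses $a=a_k$ and aims at

$$y_0=x^++\rho\,\chi(x^+),\qquad x^+=\Phi(x_m(t_k),a_k,0)=x_m(t_{k+1}). \tag{7}$$

The scale $\rho$ will be a fixed multiple of $\delta$.

**Proposition 1.** *Let the model be regular, and let $\mathcal D_0\subset\mathcal D$ be a compact set of nonsingular pairs. There are $\varepsilon$, $\mathcal V$ and $\beta,\rho_0,C>0$ with the following property. Let $0<\rho\le\rho_0$, $(x,a)\in\mathcal D$, $x^+=\Phi(x,a,0)$, and*

$$\xi\in x+\rho T(x)+\beta\rho\,\mathbb B,\qquad y\in x^++\rho T(x^+).$$

*Then (6) has a solution, and it satisfies*

$$\|v\|\le C\rho^\alpha,\qquad \Phi(\xi,a,v)\in x^++\rho T(x^+). \tag{8}$$

*If $(x,a)\in\mathcal D_0$, the condition on $\xi$ may be replaced by $|\xi-x|\le\rho_0$. The bound on $v$ then becomes $C(|\xi-x|+\rho)$.*

*Proof.* Write $e=\xi-x$ and take $\beta\le1$, so that $|e|\le C\rho$. We choose $\beta$ and $\varepsilon$ first, then $\mathcal V$, and finally $\rho_0$. The constants in Cases 1 and 2 do not depend on these choices.

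Take $\varepsilon$ so small that pairs $(x,a)$ within $2\varepsilon$ of $(\bar x_s,\bar a_s)$ lie outside $\mathcal D_0$ and have $x,x^+\in\mathcal B_s$. Take $\rho_0$ so small that $|e|\le\varepsilon/2$. Since $\mathcal V$ is finite-dimensional, a minimizer in (6) exists as soon as a small feasible $v$ does.

*Case 1: $(\xi,a)$ is within $\varepsilon$ of an equilibrium of type (S).* Apply Lemma 1 to this single point with $P=Y_s$, and include the resulting space in $\mathcal V$. The minimizer then has $\|v\|\le C\rho$.

Put $e^+=\Phi(\xi,a,v)-x^+$. We have $Y_se^+=Y_s(y-x^+)=0$. At the equilibrium, $\partial_x\Phi=e^{Ah}$ and $H_s\partial_v\Phi=0$. Since $D\Phi$ is Lipschitz, (5) gives

$$|H_se^+|\le\gamma|H_se|+C(\varepsilon+\rho)\rho\le\big(\gamma+C(\beta+\varepsilon+\rho)\big)\rho .$$

This is at most $\rho$ when $\beta,\varepsilon,\rho_0$ are small. Thus $e^+\in\rho T(x^+)$.

*Case 2: $(\xi,a)$ is within $\varepsilon$ of an equilibrium of type (U).* Here $\alpha=1/2$, $P=I$, $|e+\rho\ell|\le\beta\rho$ and $y=x^+-\rho\ell$.

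Take $v_0$ from Lemma 2. Choose $v_1,\dots,v_{n-1}\in\mathcal V_0$ whose images under $\partial_v\Phi$ at the equilibrium form a basis of $\ell^\perp$. Include all these functions in $\mathcal V$. By the implicit function theorem, near $(\bar x_s,\bar a_s,0,0)$ there are smooth functions $b_j(x,a,e,\sigma)$ and $\varphi(x,a,e,\sigma)$ such that

$$\Phi\Big(x+e,\ a,\ \sigma v_0+\sum_{j=1}^{n-1}b_jv_j\Big)-\Phi(x,a,0)=\varphi\,\ell .$$

These functions vanish when $e=0$ and $\sigma=0$. At the base point, $\partial_v\Phi\,v_0=0$ and $\ell^\top\partial_v\Phi=0$. Differentiating there gives

$$\partial_\sigma b_j=0,\qquad \partial_e\varphi=e^{\lambda h}\ell^\top,\qquad \partial_\sigma^2\varphi=\ell^\top\partial_v^2\Phi(v_0,v_0)>0 .$$

Hence $\partial_\sigma^2\varphi\ge2c$ on a fixed neighborhood, and

$$\varphi(x,a,e,0)=-\rho\big(e^{\lambda h}+O(\beta+\varepsilon+\rho)\big).$$

Because $e^{\lambda h}>1$, this value lies in $[-C\rho,-\rho]$ when $\beta,\varepsilon,\rho_0$ are small.

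Choose the sign of $\sigma$ so that $\sigma\,\partial_\sigma\varphi(x,a,e,0)\ge0$. Then $\varphi(x,a,e,\sigma)\ge-C\rho+c\sigma^2$. By the intermediate value theorem, $\varphi=-\rho$ for some $|\sigma|\le C\sqrt\rho$. The corresponding input reaches $y$ exactly. Since $|b_j|\le C(|e|+|\sigma|)$, its correction has norm at most $C\sqrt\rho$. The minimizer therefore satisfies (8).

*Case 3: all other pairs.* Now $P=I$. The pair $(x,a)$ lies in the compact subset of $\mathcal D$ at distance at least $\varepsilon/2$ from all singular pairs. Apply Lemma 1 to this set, and include the resulting space in $\mathcal V$. For small $\rho_0$ we obtain $\Phi(\xi,a,v)=y$ with $\|v\|\le C(|e|+\rho)$.

If $(x,a)\in\mathcal D_0$ and $|e|\le\rho_0$, we are always in Case 3. This proves the last assertion. ∎

The end point in (8) lies in the same set as the point aimed at. The next section uses this to pass the reference through the network.

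## IV. Distributed Synchronization Without Matching Conditions

In period $k$, follower $i$ waits until some in-neighbor $j$ has selected its action $a_k+v_j$. Corrections vanish at the start of the period, so the follower can read $a_k=u_j(t_k)$. It then uses (6) to aim at

$$y_j=\Phi(x_j(t_k),a_k,v_j). \tag{9}$$

This is the point that the model predicts for its neighbor. By Assumption 3 every agent eventually selects an action, and cycles create no algebraic loop. The followers do not use $\delta$. When $\alpha=1$ we have $\chi=0$, and the leader does not use it either.

**Theorem 1.** *Let the model be regular, let Assumptions 1–3 hold, and let $\mathcal D_0$ be a compact set of nonsingular pairs. There are $M,C,\delta_0,r_0>0$, depending only on $f,h,K,U,\mathcal D_0$, such that the law (6), (7), (9) with $\rho=M\delta$ has the following properties for $0<\delta\le\delta_0$.*

*(a) If $|x_i(0)-x_m(0)-\rho\chi(x_m(0))|\le\delta$ for all $i$, then for all $i$, $k\ge0$ and $t\ge0$,*

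$$|x_i(t_k)-x_m(t_k)|\le C\delta,\qquad \mathcal E_i(t)\le C\delta^\alpha. \tag{10}$$

*(b) If $(x_m(0),a_0)\in\mathcal D_0$ and $|x_i(0)-x_m(0)|\le r_0$ for all $i$, then (10) holds for $k\ge1$ and $t\ge h$. During the first period, $\mathcal E_i\le C(|x_i(0)-x_m(0)|+\delta)$.*

*Proof.* Let $L$ be a Lipschitz constant of $f$ on a ball containing the unit neighborhood of $K\times U$. Put $c_0=\max\{1,he^{Lh}\}$ and $M=c_0/\beta$. We prove by induction on $k$ that

$$x_i(t_k)\in x_m(t_k)+\rho T(x_m(t_k))+\beta\rho\,\mathbb B\quad\text{for all }i. \tag{11}$$

In case (a), this holds at $k=0$. Suppose that it holds at $k$, and put $S=x_m(t_{k+1})+\rho T(x_m(t_{k+1}))$. The point $y_0$ belongs to $S$.

Consider the agents in the order in which they select their actions. By Proposition 1, an agent that aims at a point of $S$ has $y_i\in S$ and $\|v_i\|\le C\rho^\alpha$. Hence both statements hold for every agent.

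On $[t_k,t_{k+1}]$, Gronwall's inequality gives

$$|x_i(t)-x_m(t)|\le e^{Lh}\big(|x_i(t_k)-x_m(t_k)|+Lh\|v_i\|+h\delta\big). \tag{12}$$

The same bound holds for the model solution that defines $y_i$. For small $\delta_0$, both solutions therefore stay in the ball on which $L$ is valid. Comparing them gives

$$|x_i(t_{k+1})-y_i|\le c_0\delta=\beta\rho .$$

This proves (11) at $k+1$. The bounds (10) follow from (11) and (12).

In case (b), take $r_0$ small and use the last assertion of Proposition 1 during the first period. It gives the stated bound on $[0,h)$ and gives (11) at $k=1$. The induction then proceeds as before. ∎

**Remark 1.** The proof uses Assumption 2 only through the bound $|\int_{t_k}^td_i|\le h\delta$ for $t\in[t_k,t_{k+1}]$. Example 1 shows that the initial offset in (a) cannot be omitted.

We next show that both orders are optimal. A controller is *deterministic and causal* if the closed-loop trajectory up to each time is determined by the gaps up to that time. It may know $\delta$ and the entire reference in advance.

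**Theorem 2.** *For a regular model there is $c>0$ such that the following hold for all small $\delta$, each agent $i$, and all initial states.*

*(a) For every reference and every input, a constant gap of norm $\delta$ gives $\limsup_{t\to\infty}\mathcal E_i(t)\ge c\delta$.*

*(b) Let the reference rest at an equilibrium of type (U). For every deterministic causal controller, some gap with $|d_i|\le\delta$ gives $\limsup_{t\to\infty}\mathcal E_i(t)\ge c\sqrt\delta$. If $p=1$, this bound holds for the state error alone.*

A finite escape time counts as infinite error.

*Proof.* (a) Suppose that $\mathcal E_i\le\eta\le1$ on an interval of length one. Integrating the difference of (2) and (1) over this interval gives $\delta\le(2+L)\eta$.

(b) Put $z(x)=\ell^\top(x-\bar x)$. Since $\ell^\top A=\lambda\ell^\top$ and $\ell^\top B=0$, near the equilibrium we have

$$\dot z=\lambda z+Dz(x_i)\,d_i+O(\mathcal E_i^2). \tag{13}$$

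If $p=1$, we choose $z$ differently. Condition (4) implies $g(\bar x)\ne0$. Flow-box coordinates then give a function with $z(\bar x)=0$, $Dz(\bar x)=\ell^\top$ and $Dz\,g\equiv0$ near $\bar x$. Extend it arbitrarily to $\mathbb R^n$. For this function, (13) holds with remainder $O(|x_i-\bar x|^2)$, whatever the input. In both cases $Dz\,\ell\ge1/2$ near $\bar x$.

Set the other agents' gaps to zero. Define $d_i=\delta\varsigma_k\ell$ on $[t_k,t_{k+1})$ recursively, where $\varsigma_k=1$ if $z(x_i(t_k))\ge0$ and $\varsigma_k=-1$ otherwise.

Suppose that the relevant error stays below $c\sqrt\delta$ from some $t_k$ onward. For small $c$, the remainder in (13) is at most $\delta/4$. Then, during period $k$,

$$\tfrac{d}{dt}(\varsigma_kz)\ge\lambda\varsigma_kz+\delta/4 .$$

Thus $\varsigma_{k+1}=\varsigma_k$, and the same inequality holds in every later period. It follows that $|z|\to\infty$, a contradiction. ∎

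It remains to show that regularity is typical. We use almost every polynomial perturbation, in the spirit of prevalence [18]. To preserve kinematic relations, we perturb only the right side of

$$q^{(r)}=F(x)+\Gamma(x)u,\qquad x=(q,\dot q,\dots,q^{(r-1)}),\quad q\in\mathbb R^\nu,\quad n=r\nu. \tag{14}$$

The case $r=1$ contains every model (1), and $r=2$ contains the equations of mechanics. We call (14) *underactuated* if $1\le p<\nu$.

**Theorem 3.** *Let (14) be smooth and underactuated. Add to each entry of $F$ and $\Gamma$ a polynomial in $x$ of degree at most $2n+p$. For Lebesgue-almost every vector $\vartheta$ of coefficients, the resulting model is regular for all $h$, $K$ and $U$.*

*Proof.* We use the following dimension count.

> (∗) Consider a smooth system of equations on an open subset of $Z\times\{\vartheta\text{-space}\}$, where $Z$ is a manifold. If the derivative in $\vartheta$ has rank greater than $\dim Z$ at every solution, then for almost every $\vartheta$ there is no solution.

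Indeed, near a solution, $\dim Z+1$ of the equations define a manifold of dimension $\dim\vartheta-1$. Countably many such manifolds cover the solutions, and their projections have measure zero.

Write $F_a=F+\Gamma a$. Let $A_j$ be the derivative of $F_a$ in the $j$th block of $x$. Split a covector into blocks $\ell_1,\dots,\ell_r$, and put $\psi=\ell_r$.

*Step 1: singular pairs are equilibria.* The adjoint equation in (3) reads

$$\dot\ell_1=-A_1^\top\psi,\qquad \dot\ell_j=-\ell_{j-1}-A_j^\top\psi\quad(2\le j\le r).$$

If $\psi(t)=O(t^r)$, downward induction gives $\ell_j(t)=O(t^j)$, so $\ell(0)=0$. A nonzero solution therefore has $\psi(t)=\psi_0t^{j_0}+O(t^{j_0+1})$ with $\psi_0\ne0$ and $j_0<r$.

Let $\Gamma_1$ be the first column of $\Gamma$, and put $\eta(t)=\psi(t)^\top\Gamma_1(x(t))$. At a singular pair, some unit $\ell(0)$ solves

$$\eta^{(j)}(0)=0,\qquad 0\le j<2n+p+r.$$

The unknowns $(x,a,\ell(0))$ have dimension $2n+p-1$. Restrict the equations to the open set where $f(x,a)\ne0$.

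At a solution, choose an affine function $b$ of the state with $b(x(t))=t+O(t^2)$. For $0\le j\le2n+p$, add $\psi_0b^j$ to $\Gamma_1$, and subtract the same term times the first component of $a$ from $F$. This leaves $F_a$, and hence $x(t)$ and $\ell(t)$, unchanged. It adds $|\psi_0|^2t^{j_0+j}+O(t^{j_0+j+1})$ to $\eta$. The rank is therefore at least $2n+p+1$, and (∗) applies.

*Step 2: the uncontrollable part has dimension at most one.* An equilibrium has $x=(q,0,\dots,0)$, so it is described by the $\nu+p$ unknowns $(q,a)$. At a fixed $(q,a)$, varying $\vartheta$ changes the values and the first two derivatives of $F_a$ and $\Gamma$ freely and independently.

Suppose that the annihilator of the controllable subspace has dimension at least two. It then contains an $A^\top$-invariant plane. So there are $\Pi\in\mathbb R^{2\times n}$ of rank two and $J\in\mathbb R^{2\times2}$ with $\Pi A=J\Pi$ and $\Pi B=0$. Let $\Psi=\Pi_r$ be the last block. Then $\Pi_{j-1}=J\Pi_j-\Psi A_j$ for $j\ge2$, and

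$$F_a=0,\qquad \Psi\Gamma=0,\qquad J^r\Psi=\sum_{j=1}^rJ^{j-1}\Psi A_j. \tag{15}$$

The recursion shows that $\Psi\ne0$.

If $\Psi$ has rank two, change basis so that two of its columns form the identity. There are finitely many choices of columns. For each choice, the unknowns $(q,a,\Psi,J)$ have dimension $3\nu+p$. Varying $F_a$, $\Gamma$ and $A_1$ gives rank $3\nu+2p$.

If $\Psi=b\psi^\top$ with $|\psi|=1$, then $r\ge2$ and the vectors $b,Jb$ are independent. Otherwise the recursion would give $\operatorname{rank}\Pi=1$. In the basis $(b,Jb)$, the matrix $J$ has two free entries, so the unknowns have dimension $2\nu+p+1$. Varying $F_a$, $\Gamma$, $A_1$ and $A_2$ gives rank $3\nu+p$, which is larger because $\nu\ge2$.

By (∗), neither case occurs for almost every $\vartheta$.

*Step 3: the remaining equilibria.* An uncontrollable equilibrium now has a real uncontrollable eigenvalue $\lambda$. As in (15), it gives a solution of

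$$F_a=0,\qquad \psi^\top\Gamma=0,\qquad \lambda^r\psi^\top=\sum_{j=1}^r\lambda^{j-1}\psi^\top A_j, \tag{16}$$

with $\psi$ on the unit sphere. These are $2\nu+p$ equations in $2\nu+p$ unknowns, and their derivative in $\vartheta$ is onto. By the parametric transversality theorem [19], the solutions are isolated for almost every $\vartheta$. Those over $K\times U$ form a compact set, because $\lambda$ is an eigenvalue of $A$. Hence they are finite in number.

We exclude three degeneracies by (∗).

- Fixing $\lambda=0$ removes one unknown and preserves the rank.
- Requiring $\Gamma b=0$ for a unit vector $b$ adds $p-1$ unknowns and raises the rank by $\nu-1>p-1$.
- Where $\Gamma_1\ne0$, requiring $\kappa=0$ for the first column raises the rank by one. Indeed, $\kappa$ depends on $\ell$ only through $\psi$. It contains the term $\psi^\top\partial_{x_r}^2F_a(\Gamma_1,\Gamma_1)$, where $x_r$ is the last block of $x$. This second derivative appears nowhere else in (4) or (16).

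Thus every singular equilibrium has $\lambda\ne0$, injective $\Gamma$, and $\kappa\ne0$. It has type (S) if $\lambda<0$, and type (U) if $\lambda>0$. Injectivity of $\Gamma$ shows that distinct singular equilibria have distinct states. ∎

The three theorems give the dichotomy announced in the introduction.

**Corollary 1.** *Take almost any model in Theorem 3, and any $h,K,U$ that admit a reference. Consider the worst value of $\limsup_t\mathcal E_i(t)$ over agents, references, gaps and graphs satisfying Assumptions 1–3. For small $\delta$, its infimum over deterministic causal controllers, with initial states chosen from $x_m(0)$ and $\delta$, lies between $c\delta^\alpha$ and $C\delta^\alpha$.*

Under Theorem 1(a), the time average of any running cost that is Lipschitz in $(x,u)$ also differs from its simulated value by $O(\delta^\alpha)$, uniformly in the horizon. We next return to the saturated, uncertain agents that motivate [1].

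## V. Input Magnitude Saturation and Adaptation

By (10), an actuator reserve of $C\delta^\alpha$ suffices for the agents (2) in case (a) of Theorem 1. This section adds two inner loops. In both, an agent shows its neighbors the action computed from (6), before the inner loop modifies it.

The first loop shows that only the unmatched part of the gap has to be small. Consider

$$\dot x_i=f_0(x_i)+G(x_i)\Lambda_i\big(\operatorname{sat}(\tau_i)+w_i(t,x_i)\big)+d_i, \tag{17}$$

where sat clips each component to $[-1,1]$. The unknown matrix $\Lambda_i$ is diagonal with entries in $[\mu,1/\mu]$, for a known $\mu\in(0,1)$. The unknown function $w_i$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. We assume that the reference leaves a margin:

$$|\Lambda_i^{-1}u_m(t)-w_i(t,x)|_\infty\le1-\mu\quad\text{whenever }|x-x_m(t)|\le\mu. \tag{18}$$

With $G^+$ the pseudoinverse and $u_i$ the action from (6), use the integral sliding variable of [20], [21]:

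$$\tau_i=-\sigma_i/\delta,\qquad \sigma_i(t)=\int_0^tG^+(x_i)\big(dx_i-f(x_i,u_i)\,dt\big). \tag{19}$$

**Proposition 2.** *Let the model be regular, let Assumptions 1–3 and (18) hold, and let $G$ have full column rank on $K$. Then the state bounds of Theorem 1 hold for (17), (19), with constants that also depend on $\mu$.*

*Proof.* Choose $\mu_1\le\mu^2/2$ so that $G^+$ is smooth and bounded within distance $\mu_1$ of $K$. Consider an initial time interval on which every $\mathcal E_i\le\mu_1$. There,

$$\dot\sigma_i=\Lambda_i\big(\operatorname{sat}(\tau_i)+w_i-\Lambda_i^{-1}u_m\big)-(u_i-u_m)+G^+d_i .$$

If a component of $\sigma_i$ is at least $\delta$, its derivative is at most $-\mu^2+\mu^2/2+C\delta$. This is negative for small $\delta$. The symmetric statement holds below $-\delta$, so $|\sigma_i|_\infty\le\delta$.

The agent satisfies (2) with the gap

$$\tilde d_i=G(x_i)\dot\sigma_i+(I-GG^+)d_i .$$

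By (18), $\dot x_i$ is uniformly bounded. Integration by parts therefore gives $|\int_{t_k}^t\tilde d_i|\le hC_1\delta$ within each period, for a constant $C_1\ge1$.

By Remark 1, the estimates of Theorem 1 apply on the interval with $C_1\delta$ in place of $\delta$. For small $\delta_0$ and $r_0$ they give $\mathcal E_i\le\mu_1/2$, including just after a sampling instant. Hence the interval extends to $[0,\infty)$. ∎

The second loop learns a time-invariant gap by interpolating past data, an idea used in adaptive control in [22].

**Proposition 3.** *Suppose that the model has no singular pairs and Assumptions 1 and 3 hold. Let each $d_i$ be an unknown locally Lipschitz function of the agent's state and applied input, bounded by $\delta$. For small $\delta$ and small initial errors, there is an inner loop that preserves the bounds of Theorem 1(b) and gives $x_i(t_k)-x_m(t_k)\to0$.*

*Proof.* Here $P=I$ and $\chi=0$, so every agent aims at $y=x_m(t_{k+1})$. Fix an agent. For $z=(\xi,a,v)$, let $D(z)$ be its true end point minus $\Phi(z)$. On a compact neighborhood of $\mathcal D\times\{0\}$ in $\mathbb R^n\times\mathbb R^p\times\mathcal V$, the function $D$ is continuous and $|D|\le c_0\delta$.

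At time $t_k$ the agent has observed $D$ at its past data points $z_0,\dots,z_{k-1}$. Put $\hat D_0=0$. For $k\ge1$, let $\Delta_k(z)=\min_{j<k}|z-z_j|$, and let $\hat D_k(z)$ be the average of the observed values with weights proportional to

$$\max\{0,\ \Delta_k(z)+1/k-|z-z_j|\}.$$

This function is continuous and bounded by $c_0\delta$.

Let $V$ be the continuous local right inverse of $\Phi(x_i(t_k),a_k,\cdot)$ from Lemma 1. By Brouwer's theorem, the map $b\mapsto\hat D_k(x_i(t_k),a_k,V(y-b))$ has a fixed point in $c_0\delta\,\mathbb B$. Apply the correction $V(y-b)$ for this $b$. Then

$$x_i(t_{k+1})-y=D(z_k)-\hat D_k(z_k).$$

The right side has norm at most $2c_0\delta$, so the construction continues and (12) gives the stated bounds. Compactness forces $\Delta_k(z_k)\to0$. Uniform continuity of $D$ then shows that the right side tends to zero. ∎

## VI. Analysis of Examples

### A. Pendulum and cart-pole

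If $\Gamma$ in (14) is square and invertible, then (3) forces $\psi\equiv0$ and hence $\ell\equiv0$. Such models, including the pendulum of [1], have no singular pairs.

Now consider the normalized cart-pole with mass ratio $b\in(0,1)$:

$$\ddot s+b(\ddot\theta\cos\theta-\dot\theta^2\sin\theta)=u,\qquad \ddot\theta+\ddot s\cos\theta=\sin\theta. \tag{20}$$

A different pole length multiplies $\ddot\theta$ in the second equation by a constant other than one. Such an agent cannot reproduce any reference with $\ddot\theta\not\equiv0$, so matching fails.

**Proposition 4.** *The model (20) has no singular pairs, for any $h,K,U$. It is therefore regular with $\alpha=1$.*

*Proof.* The map $u\mapsto\ddot s$ is affine and invertible at every state. We may therefore use the variation $\omega$ of $\ddot s$ as the input of the linearization:

$$\ddot\xi_s=\omega,\qquad \ddot\xi_\theta=Q\xi_\theta-\omega\cos\theta,\qquad Q=\cos\theta+\ddot s\sin\theta .$$

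By (3), singularity means that some $(\psi,l)\ne0$ satisfies

$$\ddot\psi=Q\psi,\qquad \ddot l=0,\qquad \psi\cos\theta=l. \tag{21}$$

For constant $u=a$, the angle has the first integral

$$\dot\theta^2=Y(\theta):=\frac{2(E-\cos\theta-a\sin\theta)}{1-b\cos^2\theta}.$$

The solution is analytic and defined for all times, so (21) extends to all $t$.

If $\theta$ is constant, then $\tan\theta=a=\ddot s$ and $Q=1/\cos\theta\ne0$. The function $\psi$ is affine, so (21) gives $\psi=l=0$.

Let $\theta$ be nonconstant. Then $l\not\equiv0$. Substituting $\psi=l\sec\theta$ and $Q=\sec\theta-\ddot\theta\tan\theta$ into (21) gives

$$l\,H(\theta)+2\dot l\,\dot\theta\sin\theta\cos\theta=0,\qquad H=Y'\sin\theta\cos\theta+Y(1+\sin^2\theta)-\cos\theta .$$

The analytic function $H$ is not identically zero. Indeed, $H(\pm\pi/2)=0$ forces $E=a=0$, and then $H(0)=-2/(1-b)-1\ne0$. Hence $\dot l\ne0$, and for some $t_*$,

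$$(t-t_*)^2=R(\theta(t)),\qquad R=4Y\sin^2\theta\cos^2\theta/H^2 .$$

The function $R$ is meromorphic and $2\pi$-periodic. The potential $\cos\theta+a\sin\theta$ has one minimum and one maximum on the circle, both nondegenerate. So $\theta(t)$ is either periodic modulo $2\pi$ or converges exponentially to the maximum. In the first case $R(\theta(t))$ is periodic. In the second it is eventually bounded or grows exponentially. Neither agrees with $(t-t_*)^2$. ∎

Thus every bounded sampled cart-pole policy, including a swing-up, can be followed with error $O(\delta)$ from nearby initial states.

### B. Policies that act in continuous time

**Proposition 5.** *There is a nonempty $C^3$-open set of planar single-input models with the following property. Each has a smooth feedback policy with a periodic reference, and a constant $c>0$, such that for every $\delta\in(0,1)$ and every locally bounded input, all solutions of $\dot x=(1-\delta)f_0(x)+G(x)u$ on $[0,\infty)$ satisfy $\limsup_t|x-x_m|\ge c$.*

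*Proof.* Use coordinates $(\theta,y)\in\mathbb S^1\times[-1,1]$ on a planar annulus. Consider models that are $C^3$-close there to $f_0=(1-y^2,0)$, $G=(0,1)$.

Flow along $G$ from the circle $y=0$. This gives new coordinates on $|y|\le1/2$ in which $G=(0,1)$ and $f_0=(F_1,F_2)$, with $F_1$ close to $1-y^2$ in $C^2$. Hence $F_1(\theta,\cdot)$ has a unique maximizer $y^*(\theta)$, which is smooth and near zero. Its maximum value $F^*(\theta)$ is positive.

The policy $u=(y^*)'F_1-F_2$ makes the curve $y=y^*(\theta)$ a periodic reference. The lifted phase $\int_0^\theta d\theta'/F^*(\theta')$ grows at rate one along this reference. It grows at rate at most $1-\delta$ along any agent trajectory in $|y|\le1/2$. An agent that eventually stayed within a small fixed distance of the reference would have a bounded phase difference, which is impossible. ∎

Near the reference, this gap is of order $\delta$. By Theorem 3, the open set contains models that are regular for every period. Thus the holding of actions in Assumption 1 is essential.

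## VII. Conclusions

For almost every smooth underactuated reference model, bounded sampled policies can be transferred across a small gap without matching conditions. The optimal error has order δ when all equilibria in the operating region have stabilizable linearizations, and order √δ otherwise. With exact, instantaneous exchange of states and actions, the bound is the same on all rooted switching networks.

The result is local in the initial error and in the unmatched gap. Its constants come from compactness and depend on the period, and the agents must be able to act more finely than the policy. Open directions include explicit values of $\delta_0$ for benchmark models, noisy or delayed links, and policies that leave no actuator reserve.
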